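\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{Submodular Mutual Information Does Not Make Polymatroids Learnable: Polynomial Lower Bounds at Every Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information of a polymatroid is submodular in each argument exactly when the third-order derivatives are non-negative. This is the third level of Choquet's hierarchy of $r$-alternating functions, which begins with all polymatroids and ends with coverage functions. Polymatroids are polynomially hard to sketch and to learn, whereas coverage functions can be sketched and learned almost exactly. We show that polynomial hardness persists at every finite level. For all fixed $r$ and $d$, there are $n^d$ subsets of an $n$-element ground set on which $r$-alternating functions realize every pattern of low and high values, with a ratio $n^{\Omega(1/(rd^5))}$ between the two. Hence these functions can be polynomially far from every coverage function. No polynomial number of bits, samples or value queries gives an $n^{o(1)}$ approximation for sketching them, for learning them, or for summarization under a query or privacy constraint. Families of random sets, which give the known bounds for polymatroids, cannot give this result. We use instead a random subset of a finite quadric and the indeterminacy of the lognormal moment problem.
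\end{abstract}

\section{Introduction}\label{sec:intro}

Any polymatroid can take the place of entropy in the formulas of information theory. \citet{ikba} develop the resulting measures and apply them to query based summarization, privacy preserving summarization and clustering. The measures have since become a common tool in data subset selection \citep{prism}. Several of their guarantees need the mutual information itself to be submodular, so it is natural to ask how much structure this requirement imposes.

Let $\Omega$ be a \emph{ground set} with $n$ elements, and let $f:2^\Omega\to\mathbb R$ satisfy $f(\emptyset)=0$. The \textbf{conditional gain} is $f(X|Y)=f(X\cup Y)-f(Y)$, and the \textbf{conditional mutual information} is $I_f(X;X'|Y)=f(X|Y)-f(X|X'\cup Y)$. We omit $Y$ when it is empty. A \textbf{polymatroid} is such a function that is monotone and submodular. It is \textbf{second-order supermodular} \citep{kmz} if $I_f(i;j|Y)$ is non-increasing in $Y$. \citet{ikba} prove that this holds exactly when $I_f(X;X')$ is submodular in $X$ for every $X'$. We call $f$ a \textbf{coverage function} if $f(X)$ is a non-negative multiple of $\Pr[S\cap X\neq\emptyset]$ for some random set $S\subseteq\Omega$.

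Monotonicity, submodularity and second-order supermodularity say that the conditional mutual informations of one, two and three elements are non-negative. Imposing this for up to $r$ elements gives the \emph{$r$-alternating} functions of \citet{choquet}. Imposing it for all $r$ gives the coverage functions; see \citet{bgils}. The standard second-order supermodular examples (set cover, facility location, concave powers of modular functions) are all coverage functions. One might therefore hope that order three, or some larger fixed order, already forces a function to behave roughly like a coverage function.

In this paper we show that no fixed order does. Our main result, Theorem~\ref{thm:main}, stores any polynomial number of bits in the values of an $r$-alternating function, so that the bits survive a polynomial multiplicative error. This gives a polynomial separation from coverage functions, together with polynomial lower bounds for sketching, learning and constrained optimization. A second construction covers superpolynomial numbers of value queries. All the bounds are unconditional.

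Earlier results concern the two ends of the hierarchy. For general polymatroids, \citet{ghim} and \citet{sf} show that polynomially many value queries cannot beat a factor $\tilde\Omega(\sqrt n)$, for approximation everywhere and for size-constrained minimization. \citet{ib} treat submodular knapsack constraints. The closest result to ours is that of \citet{bh}, who realize arbitrary low/high patterns by matroids and deduce an $\tilde\Omega(n^{1/3})$ bound for learning and sketching. At the other end, \citet{bdfknr} give $(1+\epsilon)$-sketches of coverage functions. \citet{ddsss} observe that these two results separate polymatroids from coverage functions. For explicit coverage functions, size-constrained minimization is hard under conjectures on dense subgraphs \citep{cdm}. We know of no earlier unconditional superconstant bound for these problems at any order $r\ge3$.

Several of our ingredients are borrowed. The indeterminacy of the lognormal moments goes back to Stieltjes and to \citet{heyde}. Matching moments is a standard route to lower bounds \citep{rrss}. Sets that meet subspaces in few points appear in \citet{pr}. Closures of small sets are used in Sherali--Adams lower bounds \citep{bgmt}. Lemma~\ref{lem:polymer} is a version of the Shearer--Dobrushin induction, for which see \citet{ss}. We prove every form of these tools that we need.

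The paper is organized as follows. Section~\ref{sec:def} defines the function classes and the approximation models. Section~\ref{sec:prop} states the structural results, and Section~\ref{sec:ex} constructs the hard functions. Section~\ref{sec:app} gives the consequences for learning and optimization. Proofs are in Appendices~\ref{app:prop}--\ref{app:app}, with the main theorem proved in Appendix~\ref{app:ex}.

\section{Alternating Functions and Approximation Models}\label{sec:def}

\paragraph{Multi-Set Mutual Information:} For a set function $g$ and disjoint sets $X,J$, write
\[
\nabla_J g(X)\triangleq\sum_{I\subseteq J}(-1)^{|I|}g(X\cup I).
\]
For non-empty $J=\{j_1,\dots,j_m\}$, the conditional multi-set mutual information of \citet{ikba} is $I_f(j_1;\dots;j_m|X)=-\nabla_Jf(X)$.

\paragraph{Alternating Functions:} A function $f$ with $f(\emptyset)=0$ is \emph{$r$-alternating} if
\[
\nabla_Jf(X)\le0\qquad\text{for all disjoint }X,J\text{ with }1\le|J|\le r.
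\]
By the chain rule, the mutual information of any $r$ sets given any other set is then non-negative. The $2$-alternating functions are the polymatroids. The $3$-alternating functions are the second-order supermodular polymatroids.

\paragraph{Sketching and Learning:} A function $\hat f$ is \emph{$\alpha$-accurate at $X$} if $f(X)\le\hat f(X)\le\alpha f(X)$. It is an \emph{$\alpha$-approximation} if this holds for every $X$. A class has \emph{$\alpha$-sketches of $s$ bits} if some list of at most $2^s$ functions contains an $\alpha$-approximation of each member. A \emph{value query} at $X$ returns $f(X)$ exactly.

A \emph{PMAC learner} \citep{bh} receives samples $(X,f(X))$, with $X$ drawn from an arbitrary distribution. We also allow it adaptive value queries. It \emph{learns within $\alpha$} if, with probability at least $4/5$, its output is $\alpha$-accurate on at least $4/5$ of the distribution. Running time is never restricted.

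\section{Properties of Alternating Functions of Finite Order}\label{sec:prop}

\paragraph{Pairwise Independence:} We first explain why order three calls for a new construction. At that order, a nearly pairwise independent random set is almost as valuable as any random set with comparable marginals.

\begin{lemma}\label{lem:pair}
Let $f$ be $3$-alternating and $\rho\ge1$. Let $R$ be a random set with $\Pr[i\in R]=p_i$ and $\Pr[i,j\in R]\le\rho p_ip_j$ for $i\ne j$. Then $\Ex f(R')\le4\rho\,\Ex f(R)$ for every random set $R'$ with $\Pr[i\in R']\le2p_i$ for all $i$.
\end{lemma}

Take a large family of independent random sets of equal size, and split it into two halves. By the lemma, no $3$-alternating function is much smaller on one half than on the other. The random families behind the polymatroid lower bounds are therefore of no use here.

\paragraph{Arbitrary Patterns of Values:} Families with strong pair correlations behave quite differently.

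\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $r\ge2$, $d\ge1$ and $n$ be integers with $n^{c/(rd^5)}\ge16$. Then there are integers $k$ and $\kappa$ with $n^{c/(rd^5)}\le\kappa\le n$, a family $\cA$ of at least $n^d$ subsets of $\Omega$ of size $k$, and $r$-alternating functions $f_\cL:2^\Omega\to[0,1]$, one for each $\cL\subseteq\cA$, such that:
\begin{enumerate}
\item[(a)] $f_\cL(A)\le(r+2)/\kappa$ for $A\in\cL$, and $f_\cL(A)\ge1/10$ for $A\in\cA\setminus\cL$.
\item[(b)] $f_\emptyset(X)\ge\frac1{10}\min(1,|X|/k)$ whenever $|X|\ge k/\kappa$.
\item[(c)] For each $X$ there is a subfamily $\cA(X)$ of at most $n^2$ sets such that $f_\cL(X)$ depends only on $\cL\cap\cA(X)$. Moreover, $f_\cL(X)=1$ whenever $|X|\ge n-k$.
\end{enumerate}
\end{theorem}

Part (a) is the main assertion. Part (b) says that there are no low sets unless we ask for them. Part (c) limits what one exact value reveals. The parameters may grow with $n$. For instance, if $r,d\le(\log n)^\eta$ with a fixed $\eta<1/6$, the ratio in (a) is $2^{\Omega((\log n)^{1-6\eta})}$.

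\paragraph{Distance from Coverage Functions:} Coverage functions cannot store this much information, which gives the following separation.

\begin{corollary}\label{cor:cov}
For every fixed $r$ and all large $n$, some $r$-alternating function on $n$ elements has no $n^{c'/r}$-approximation by a coverage function. Here $c'>0$ is an absolute constant.
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Class & Sketching and PMAC learning & Distance from coverage\\ \hline
Polymatroids ($r=2$) & $\tilde\Omega(n^{1/3})$ & $\tilde\Omega(n^{1/3})$\\
Every fixed $r\ge3$ (this paper) & $n^{\Omega(1/(rC^5))}$ & $n^{\Omega(1/r)}$\\
Coverage functions ($r=n$) & $1+\epsilon$ for large enough $C$ & $1$\\ \hline
\end{tabular}
\caption{Worst-case factors. Sketches and learners use $n^C$ bits or samples.}
\end{table}

\section{Examples of Hard Alternating Functions}\label{sec:ex}

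If $f(X)=\Pr[S\cap X\ne\emptyset]$, inclusion--exclusion gives $1-f(X)=\sum_{T\subseteq X}(-1)^{|T|}\Pr[T\subseteq S]$. We replace these probabilities by explicit weights defined from a graph. On each of many cliques the weights come from a true random set, which has one of two types. The types agree on small sets $T$, and this lets us choose them independently on different cliques. The work lies in showing that the resulting function has the right signs at every $X$.

\paragraph{Parameters:} Put $D=6d$, $t=8D^2$ and $u=144Dt$. For a power of two $\kappa$, put
\[
K=\kappa^2,\qquad B=K^{1200D^3},\qquad M=B^{32r},\qquad k=M/\kappa,\qquad q=M^{6D}.
\]
Then $q^D=\kappa^{a}$, where $a=460800\,rD^5$. Choose the largest $\kappa$ with $q^D\le n$, and define the absolute constant $c$ by $c/(rd^5)=1/(2a)$. Under the hypothesis of Theorem~\ref{thm:main},
\begin{equation}\label{eq:n}
\kappa>\tfrac12n^{1/a}\ge n^{1/(2a)}\ge16,\qquad q^D\le n<(2\kappa)^a\le q^{2D}.
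\end{equation}
We make no attempt to optimize the constants.

\paragraph{The Graph:} We use a graph with a distinguished family of cliques, called \emph{blocks}. A vertex set $Y$ is \emph{closed} if, for every $v\notin Y$ with at least $t$ neighbors in $Y$, some block contains $v$ and all those neighbors.

\begin{lemma}\label{lem:graph}
There is a graph on $\Omega$ with a family of blocks such that:
\begin{enumerate}
\item[(G1)] Distinct blocks share fewer than $t$ vertices.
\item[(G2)] At least $n^d$ blocks have at least $k$ vertices.
\item[(G3)] Every $Y$ with $|Y|\le M$ lies in a closed set $\overline Y$ with $|\overline Y|\le9D|Y|$.
\item[(G4)] Every non-empty $T$ with $|T|\le M$ contains a vertex $v$ that has at most $u$ neighbors in $T$, or at most $u$ neighbors in $T\setminus W$ for some block $W\ni v$.
\end{enumerate}
\end{lemma}

The vertices are random points of a quadric, adjacency is orthogonality, and the blocks come from the maximal subspaces contained in the quadric.

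\paragraph{The Two Types of Block:} The numbers $K^{\binom j2}$ are the moments of a lognormal distribution. They are also the initial moments of two very different distributions.

\begin{lemma}\label{lem:moments}
There are finitely supported random variables $\Lambda^{\rm lo}$ and $\Lambda^{\rm hi}$ with values in $(0,K^{2t}]$ such that both have $j$-th moment $K^{\binom j2}$ for $0\le j\le2t$, and
\[
\Ex\min(1,\Lambda^{\rm lo})\le3/\kappa,\qquad\Pr[\Lambda^{\rm hi}=1]=1/2.
\]
\end{lemma}

Form $\cA$ by choosing one $k$-subset from each block with at least $k$ vertices. These subsets are distinct by (G1). Given $\cL\subseteq\cA$, call a block \emph{low} if its chosen subset is in $\cL$, and call every other block \emph{high}. Give each block $W$ an independent copy $\Lambda_W$ of the variable of its type, and put
\[
\gamma_W(j)\triangleq K^{-\binom j2}\,\Ex\Lambda_W^j.
\]
The moment identities and the bound $\Lambda_W\le K^{2t}$ give
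\begin{equation}\label{eq:gamma}
\gamma_W(j)=1\quad(j\le2t),\qquad\frac{\gamma_W(j+1)}{\gamma_W(j)}\le\min(1,K^{2t-j})\quad(j\ge0).
\end{equation}

\paragraph{The Weights:} Let $e(T)$ be the number of edges inside $T$, and define
\begin{equation}\label{eq:w}
w(T)\triangleq K^{e(T)}\prod_W\gamma_W(|T\cap W|),\qquad Z(X)\triangleq\sum_{T\subseteq X}(-1/k)^{|T|}w(T).
\end{equation}
The next lemma is the core of the argument. It says that $1-Z$ is almost $r$-alternating on sets of size at most $M$.

\begin{lemma}\label{lem:key}
Let $\delta=\kappa^{-r}/100$. If $X,J$ are disjoint, $0\le|J|\le r$ and $|X\cup J|\le M$, then
\[
\nabla_JZ(X)\ge-\delta k^{-|J|}.
\]
If all blocks are high and $x=|X|/k\le1$, then also $Z(X)\le e^{2\delta-0.3x}+\delta$.
\end{lemma}

\paragraph{The Function:} We add a term that absorbs the error, and multiply by a factor that vanishes on large sets. With the convention $\binom yj=0$ for $y<j$, put
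\begin{equation}\label{eq:f}
\sigma(X)=\Big(1-\frac1M\Big)^{|X|},\qquad\Psi(X)=\frac{\binom{M-|X|}r}{\binom Mr},\qquad f_\cL\triangleq1-\Psi\cdot\frac{Z+\sigma}2.
\end{equation}
Appendix~\ref{app:main} verifies that these functions satisfy Theorem~\ref{thm:main}.

\section{Learning and Optimization Problems}\label{sec:app}

For the next two corollaries, fix integers $r\ge2$ and $C\ge1$, let $n$ be large, and put
\[
\alpha=n^{c/(3r(C+3)^5)}.
\]

\paragraph{Sketching and Learning:} No model with a polynomial-size description captures the $r$-alternating functions up to a subpolynomial factor.

\begin{corollary}\label{cor:learn}
The $r$-alternating functions have no $\alpha$-sketches of $n^C$ bits. No algorithm using a total of $n^C$ samples and value queries learns them within $\alpha$, even if it knows the distribution.
\end{corollary}

\paragraph{Constrained Summarization and Clustering:} \citet{ikba} formulate query based and privacy preserving summarization with explicit constraints:
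\begin{align}
&\max g(X)\quad\text{s.t.}\quad f(X|Q)\le\epsilon,\ |X|\le k,\label{eq:query}\\
&\max g(X)\quad\text{s.t.}\quad I_f(X;P)\le\epsilon,\ |X|\le k.\label{eq:priv}
\end{align}
For $3$-alternating $f$ and monotone submodular $g$, both are submodular knapsack problems. The general guarantees for such problems lose a polynomial factor. A polynomial loss remains necessary at every fixed order, even if the constraint may be violated.

\begin{corollary}\label{cor:opt}
For each of \eqref{eq:query} and \eqref{eq:priv} there is a distribution over instances, with $r$-alternating $f$ and $g(X)=|X|$, such that the following holds. With probability $1-o(1)$, any algorithm making $n^C$ value queries returns a set whose objective is below $\mathrm{OPT}/\alpha$ or whose constrained quantity exceeds $\alpha\epsilon$.

Likewise, no such algorithm finds, with constant probability, a solution within a factor $\alpha$ of optimal for $\min_{|X|=k}f(X)$ or for $\min_{|X|=k}I_f(X;\Omega\setminus X)$.
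\end{corollary}

\paragraph{Superpolynomially Many Queries:} For approximation everywhere, a separate product construction gives a bound over a much wider range.

\begin{theorem}\label{thm:query}
For every $r\ge2$ there is $c_r>0$ such that the following holds for large $n$ and $\log_2n\le\ell\le\sqrt n$. Suppose an algorithm makes at most $2^\ell$ value queries and, for every $r$-alternating function, returns a $\beta$-approximation with probability at least $2/3$. Then $\beta\ge n^{c_r/\log\ell}$.
\end{theorem}

Thus quasi-polynomially many queries lose a factor $n^{\Omega(1/\log\log n)}$, and a constant factor requires $2^{n^{\Omega(1)}}$ queries.

\section{Conclusion}

Submodularity of the mutual information gives greedy guarantees and rules out the usual hard instances. Nevertheless, neither this condition nor any fixed higher-order analogue removes polynomial hardness or brings a polymatroid close to a coverage function. Our exponents are small, and they decrease with the degree $C$ of the resource bound. We do not know whether a single exponent works for all $C$ when $r=3$, as it does when $r=2$. We also leave open whether every second-order supermodular polymatroid is a limit of entropy functions; \citet{iyer26} gives entropic realizations of the common examples.

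\begin{thebibliography}{99}\small

\bibitem[Badanidiyuru et~al.(2012)]{bdfknr} A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan, and T.~Roughgarden. Sketching valuation functions. In \emph{SODA}, 2012.

\bibitem[Balcan and Harvey(2018)]{bh} M.-F.~Balcan and N.~J.~A.~Harvey. Submodular functions: learnability, structure, and optimization. \emph{SIAM J. Comput.}, 2018. arXiv:1008.2159.

\bibitem[Benabbas et~al.(2012)]{bgmt} S.~Benabbas, K.~Georgiou, A.~Magen, and M.~Tulsiani. SDP gaps from pairwise independence. \emph{Theory of Computing}, 2012.

\bibitem[B\'erczi et~al.(2024a)]{bgils} K.~B\'erczi, B.~Geh\'er, A.~Imolay, L.~Lov\'asz, and T.~Schwarcz. Monotonic decompositions of submodular set functions. arXiv:2406.04728, 2024.

\bibitem[B\'erczi et~al.(2024b)]{bgilms} K.~B\'erczi, B.~Geh\'er, A.~Imolay, L.~Lov\'asz, B.~Maga, and T.~Schwarcz. Matroid products via submodular coupling. arXiv:2411.02197, 2024.

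\bibitem[Chlamt\'a\v{c} et~al.(2017)]{cdm} E.~Chlamt\'a\v{c}, M.~Dinitz, and Y.~Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In \emph{SODA}, 2017.

\bibitem[Choquet(1954)]{choquet} G.~Choquet. Theory of capacities. \emph{Ann. Inst. Fourier}, 1954.

\bibitem[Devanur et~al.(2013)]{ddsss} N.~R.~Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma, and M.~Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

\bibitem[Feige et~al.(2011)]{fmv} U.~Feige, V.~S.~Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.}, 2011.

\bibitem[Goemans et~al.(2009)]{ghim} M.~X.~Goemans, N.~J.~A.~Harvey, S.~Iwata, and V.~S.~Mirrokni. Approximating submodular functions everywhere. In \emph{SODA}, 2009.

\bibitem[H{\aa}stad(2001)]{hastad} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 2001.

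\bibitem[Heyde(1963)]{heyde} C.~C.~Heyde. On a property of the lognormal distribution. \emph{J. Roy. Statist. Soc. B}, 1963.

\bibitem[Iyer(2026)]{iyer26} R.~Iyer. Explicit entropic constructions for coverage, facility location, and graph cuts. arXiv:2601.12724, 2026.

\bibitem[Iyer and Bilmes(2013)]{ib} R.~Iyer and J.~Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. In \emph{NIPS}, 2013.

\bibitem[Iyer et~al.(2021)]{ikba} R.~Iyer, N.~Khargonkar, J.~Bilmes, and H.~Asnani. Submodular combinatorial information measures with applications in machine learning. In \emph{ALT}, 2021. arXiv:2006.15412.

\bibitem[Korula et~al.(2018)]{kmz} N.~Korula, V.~S.~Mirrokni, and M.~Zadimoghaddam. Online submodular welfare maximization: greedy beats 1/2 in random order. \emph{SIAM J. Comput.}, 2018.

\bibitem[Kothawade et~al.(2022)]{prism} S.~Kothawade, V.~Kaushal, G.~Ramakrishnan, J.~Bilmes, and R.~Iyer. PRISM: a rich class of parameterized submodular information measures for guided data subset selection. In \emph{AAAI}, 2022.

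\bibitem[Pudl\'ak and R\"odl(2004)]{pr} P.~Pudl\'ak and V.~R\"odl. Pseudorandom sets and explicit constructions of Ramsey graphs. \emph{Quaderni di Matematica}, 2004.

\bibitem[Raskhodnikova et~al.(2009)]{rrss} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 2009.

\bibitem[Scott and Sokal(2005)]{ss} A.~D.~Scott and A.~D.~Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 2005.

\bibitem[Svitkina and Fleischer(2011)]{sf} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 2011.

\end{thebibliography}

\appendix

\section{Proofs of the Results in Section~\ref{sec:prop}}\label{app:prop}

\subsection{Proof of Lemma~\ref{lem:pair} (Pairwise Independence)}

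\begin{proof}
Let $P_\mu$ contain each $i$ independently with probability $1-e^{-\mu p_i}$, independently of $R$ and $R'$. Put $\phi(\mu)=\Ex f(P_\mu)$. Differentiating gives
\[
\phi'(\mu)=\sum_ip_i\,\Ex f(i|P_\mu),\qquad\phi''(\mu)=-\sum_{i,j}p_ip_j\,\Ex I_f(i;j|P_\mu).
\]
By monotonicity and submodularity, $\Ex f(R')\le\phi(\mu)+2\phi'(\mu)$ for every $\mu$.

Since $I_f(i;j|\cdot)$ is non-increasing, the chain rule gives, for all sets $P$ and $Y$,
\[
f(i|Y)\ge f(i|P\cup Y)\ge f(i|P)-\sum_{j\in Y}I_f(i;j|P).
\]
Give each element an independent uniform time in $[0,1]$, and let $R_\theta$ consist of the elements of $R$ with time below $\theta$. Expand $f(R)$ in order of time, and apply the last inequality with $P=P_{2\rho\theta}$:
\[
\Ex f(R)=\int_0^1\sum_i\Ex\big[1_{i\in R}\,f(i|R_\theta\setminus i)\big]\,d\theta
\ge\int_0^1\big(\phi'(2\rho\theta)+\rho\theta\,\phi''(2\rho\theta)\big)\,d\theta.
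\]
Integration by parts shows that the right side is $\phi(2\rho)/(4\rho)+\phi'(2\rho)/2$. This is at least $\Ex f(R')/(4\rho)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cov} (Distance from Coverage Functions)}

\begin{proof}
Apply Theorem~\ref{thm:main} with $d=5$, and put $\beta=\kappa/(20(r+2))$. Suppose each $f_\cL$ has a $\beta$-approximation by a coverage function $g$. Then $g\le1/20$ on $\cL$ and $g\ge1/10$ on $\cA\setminus\cL$.

Since $g(\Omega)\le\beta\le n$, we can write $g(X)=n\Pr[S\cap X\ne\emptyset]$ for a random, possibly empty, set $S$. By Hoeffding's inequality and a union bound over all $X$, some $O(n^3)$ samples of $S$ estimate every value of $g$ within $1/50$. These samples take $O(n^4)$ bits and determine $\cL$. There are at least $2^{n^5}$ choices of $\cL$, a contradiction for large $n$. Hence any $c'<c/5^5$ works.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:ex} and of the Main Theorem}\label{app:ex}

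\subsection{Proof of Lemma~\ref{lem:graph} (The Graph)}

\begin{proof}
Equip $\mathbb F_q^D\times\mathbb F_q^D$ with the quadratic form $\Phi(x,y)=x\cdot y$. Its polar form $x\cdot y'+x'\cdot y$ is non-degenerate and defines orthogonality. A \emph{point} is a one-dimensional subspace, and it is \emph{singular} if $\Phi$ vanishes on it.

A \emph{generator} is a $D$-dimensional subspace $U$ on which $\Phi$ vanishes. It satisfies $U^\perp=U$ and has $(q^D-1)/(q-1)\ge q^{D-1}$ points. For each alternating matrix $N$, the subspace $\{(x,Nx)\}$ is a generator. Hence there are at least $q^{D(D-1)/2}$ generators.

Call a subspace \emph{thin} if it has dimension at most $D$ and is not a generator. A non-zero quadratic polynomial on $\mathbb F_q^m$ has at most $2q^{m-1}$ zeros. So there are at most $4q^{2D-2}$ singular points in all, and at most $4q^{D-2}$ in a thin subspace of dimension $D$. The latter bound is trivial for smaller dimensions.

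A thin subspace is \emph{determined by} a set $Y$ of points if it equals $\mathrm{span}(Y')$ or $\mathrm{span}(Y')^\perp$ for some $Y'\subseteq Y$ with $1\le|Y'|\le D+1$. There are at most $2|Y|^{D+1}$ such subspaces.

\emph{Sampling.} Keep each singular point independently with probability $\pi=2k(q-1)/(q^D-1)\le2k/q^{D-1}$. We claim that the following events hold together with positive probability.
\begin{enumerate}
\item[(i)] At most $q^D$ points are kept.
\item[(ii)] At least half of the generators contain at least $k$ kept points.
\item[(iii)] For no set $Y$ of points, kept or not, with $1\le|Y|\le M$, is there a sequence of $8D|Y|$ distinct kept points $v_1,v_2,\dots$ in which each $v_i$ lies in a thin subspace determined by $Y\cup\{v_1,\dots,v_{i-1}\}$.
\end{enumerate}
The expected number of kept points is at most $8kq^{D-1}\le q^D/4$, so (i) fails with probability at most $1/4$. A generator contains $2k$ kept points on average. By Chebyshev's inequality it contains fewer than $k$ with probability at most $2/k\le1/8$. By Markov's inequality, (ii) fails with probability at most $1/4$.

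For (iii), fix $Y$ of size $y$. Given the earlier terms, the number of choices for $v_i$, multiplied by $\pi$, is at most
\[
2(9DM)^{D+1}\cdot4q^{D-2}\cdot\pi\le\frac{16k(9DM)^{D+1}}q\le\frac{M^{2D+3}}q\le q^{-1/2}.
\]
Here we used $16k\le M$ and $9D\le M$. Thus (iii) fails with probability at most $\sum_{y\ge1}q^{2Dy}q^{-4Dy}<1/4$. This proves the claim.

Fix such a sample. Join distinct kept points when they are orthogonal, and add isolated vertices to reach $n$ vertices. For each generator with at least $t$ kept points, declare these points a block. Blocks are cliques.

\emph{(G1) and (G2).} Apply (iii) with $Y$ a basis of a non-zero thin subspace. It shows that every thin subspace has fewer than $8D^2=t$ kept points. Distinct generators meet in a thin subspace, so they give distinct blocks and (G1) holds. By (ii) and \eqref{eq:n}, the number of blocks with at least $k$ vertices is at least $\frac12q^{D(D-1)/2}\ge q^{2Dd}\ge n^d$.

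\emph{(G3).} The added isolated vertices play no role, so assume $Y$ consists of kept points. Repeatedly add a new kept point that lies in a thin subspace determined by the current set. By (iii), the process stops at a set $\overline Y$ of size at most $9D|Y|$.

Suppose $v\notin\overline Y$ has at least $t$ neighbors in $\overline Y$, and let $U$ be their span. Then $U$ is not thin. If $\dim U\ge D+1$, choose $D+1$ independent neighbors. The orthogonal complement of their span has dimension $D-1$ and contains $v$, so the process would not have stopped. Hence $U$ is a generator and $v\in U^\perp=U$. Thus $\overline Y$ is closed.

\emph{(G4).} Suppose $T$ is a counterexample. Let $Y_1,Y_2$ be independent random subsets of $T$, each containing every vertex independently with probability $p=1/(72D)$. Note that $pu=2t$. Put $Y=Y_1\cup Y_2$.

Each $v\in T$ has more than $u$ neighbors in $T$. By Chebyshev's inequality, it has at least $t$ neighbors in $Y_1$ with probability at least $3/4$. In that case, by (G1), at most one block $W$ contains $v$ and these neighbors. If $W$ exists, then $v$ has more than $u$ neighbors in $T\setminus W$, and $Y_2$ contains one with probability at least $1-e^{-2t}\ge3/4$.

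So with probability at least $9/16$, the vertex $v$ has at least $t$ neighbors in $Y$ and no block contains $v$ and all of them. This forces $v\in\overline Y$. Hence $\Ex|\overline Y|\ge9|T|/16$. But (G3) gives $\Ex|\overline Y|\le9D\cdot2p|T|=|T|/4$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments} (Matching Moments)}

\begin{proof}
Let $\theta=0$ for $\Lambda^{\rm lo}$ and $\theta=1/2$ for $\Lambda^{\rm hi}$. Put mass $\theta$ at $1$, and mass $z_i\kappa^{-i^2}$ at $\kappa^{2i-1}$ for $0\le i\le2t$. After division by $K^{\binom j2}=\kappa^{j^2-j}$, the moment conditions read
\[
\sum_{i=0}^{2t}\kappa^{-(i-j)^2}z_i=1-\theta\kappa^{-j(j-1)}\qquad(0\le j\le2t).
\]
The right sides lie in $[1/2,1]$. The matrix is the identity plus a non-negative matrix whose row sums are at most $2/(\kappa-1)\le1/7$. By the Neumann series, the system has a solution within $1/6$ of the right side in every coordinate. Thus $1/3\le z_i\le7/6$. The equation for $j=0$ says that the total mass is $1$. Finally,
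\[
\Ex\min(1,\Lambda^{\rm lo})\le\frac1\kappa+\frac76\sum_{i\ge1}\kappa^{-i^2}\le\frac3\kappa.\qedhere
\]
\end{proof}

\subsection{An Estimate for Alternating Sums}

\begin{lemma}\label{lem:polymer}
Let $H$ be a graph on $Y$ with maximum degree at most $\Delta$, where $\Delta\ge1$, and let $b>0$ satisfy $b\Delta\le1/100$. Let $\omega(\emptyset)=1$ and $0\le\omega(T)\le b^{|T|}$ for $T\subseteq Y$. Suppose that $\omega(T_1\cup T_2)=\omega(T_1)\omega(T_2)$ whenever $T_1,T_2$ are disjoint and no edge of $H$ joins them. Then
\[
0<\sum_{T\subseteq Y}(-1)^{|T|}\omega(T)\le\exp\Big(22b^2\Delta|Y|-\sum_{v\in Y}\omega(v)\Big).
\]
\end{lemma}

\begin{proof}
Write $\Xi(V)$ for the alternating sum over subsets of $V\subseteq Y$. We prove by induction on $|V|$ that $\Xi(V)>0$ and that, for $v\in V$,
\begin{equation}\label{eq:ratio}
\Big|\frac{\Xi(V)}{\Xi(V\setminus v)}-1+\omega(v)\Big|\le22b^2\Delta.
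\end{equation}
This inequality puts the ratio within $2b$ of $1$, and hence in $[e^{-3b},e^{3b}]$. In particular it gives positivity. Multiplying the ratios along an ordering of $Y$ then proves the lemma.

Group the sets $T\ni v$ by the component $\Gamma$ of $H[T]$ containing $v$. Let $N[\Gamma]$ be $\Gamma$ together with its neighbors. Then
\[
\frac{\Xi(V)}{\Xi(V\setminus v)}=1+\sum_\Gamma(-1)^{|\Gamma|}\omega(\Gamma)\rho_\Gamma,\qquad\rho_\Gamma=\frac{\Xi(V\setminus N[\Gamma])}{\Xi(V\setminus v)}.
\]
The two sets defining $\rho_\Gamma$ differ by at most $\Delta|\Gamma|$ vertices, so induction gives $|\ln\rho_\Gamma|\le3b\Delta|\Gamma|$. The term $\Gamma=\{v\}$ is therefore within $4b^2\Delta$ of $-\omega(v)$.

There are at most $4^{s-1}$ rooted plane trees on $s$ vertices. Hence at most $(4\Delta)^{s-1}$ connected sets of size $s$ contain $v$. The remaining terms thus have total absolute value at most
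\[
\sum_{s\ge2}(4\Delta)^{s-1}(2b)^s=\frac{16b^2\Delta}{1-8b\Delta}\le18b^2\Delta.
\]
This proves \eqref{eq:ratio}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key} (Approximate Alternation)}

\begin{proof}
Substituting \eqref{eq:w} into the definition of $\nabla_J$, only the weights of supersets of $J$ survive:
\begin{equation}\label{eq:expand}
k^{|J|}\nabla_JZ(X)=\sum_{T\subseteq X}(-1/k)^{|T|}w(J\cup T).
\end{equation}
Put $b=B/k$ and $\Delta=2M^{7/8}$. We will use
\begin{equation}\label{eq:num}
b\Delta\le\frac1{100},\qquad22b^2\Delta M\le\delta,\qquad4B^rb\cdot54DM^{7/8}\le\delta.
\end{equation}
The three left sides equal $2\kappa B^{1-4r}$, $44\kappa^2B^{2-4r}$ and $216D\kappa B^{1-3r}$. So \eqref{eq:num} follows from $r\ge2$ and $B\ge\max(\kappa,u,10^5D)$.

\medskip\noindent\emph{Step 1: a small exceptional set.}
Call a block \emph{heavy} if it contains at least $M^{3/4}$ vertices of $X$. There are fewer than $2M^{1/4}$ heavy blocks. Indeed, by (G1), that many would cover at least $2M-2tM^{1/2}>M$ vertices of $X$. Again by (G1), at most $2tM^{1/2}\le M^{7/8}$ vertices lie in more than one heavy block.

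Call an edge inside $X$ \emph{light} if no heavy block contains it. Delete the vertices of $X$ one at a time, always choosing a vertex provided by (G4). Whether or not its block is heavy, each has at most $u+M^{3/4}\le2M^{3/4}$ light edges to the remaining vertices. So there are at most $2M^{7/4}$ light edges, and at most $4M^{7/8}$ vertices meet more than $M^{7/8}$ of them.

Let $E_0$ consist of $J$, the vertices of $X$ in more than one heavy block, and the vertices meeting more than $M^{7/8}$ light edges. Then $|E_0|\le6M^{7/8}$. Using (G3), put
\[
E=\overline{E_0}\cap(X\cup J),\qquad Y=X\setminus E.
\]
Thus $|E|\le54DM^{7/8}$. Every vertex of $Y$ lies outside the closed set $\overline{E_0}$, lies in at most one heavy block, and meets at most $M^{7/8}$ light edges.

\medskip\noindent\emph{Step 2: conditioning on the heavy blocks.}
Let $\lambda=(\lambda_W)$ be a possible value of $\Lambda=(\Lambda_W)_{W\text{ heavy}}$. Define $w_\lambda$ as in \eqref{eq:w}, but with $\gamma_W(j)$ replaced by $\lambda_W^jK^{-\binom j2}$ for each heavy $W$. Then $w_\lambda>0$, and independence gives $w=\Ex w_\Lambda$. For $J\subseteq S\subseteq E$ and $T\subseteq Y$, put
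\[
\omega_{S,\lambda}(T)=k^{-|T|}\frac{w_\lambda(S\cup T)}{w_\lambda(S)},\qquad\Xi_{S,\lambda}=\sum_{T\subseteq Y}(-1)^{|T|}\omega_{S,\lambda}(T).
\]
Equation \eqref{eq:expand} becomes
\begin{equation}\label{eq:split}
k^{|J|}\nabla_JZ(X)=\sum_{J\subseteq S\subseteq E}(-1/k)^{|S\setminus J|}\,\Ex\big[w_\Lambda(S)\,\Xi_{S,\Lambda}\big].
\end{equation}
Fix $S$ and $\lambda$. We check the hypotheses of Lemma~\ref{lem:polymer} for $\omega=\omega_{S,\lambda}$.

\medskip\noindent\emph{Step 3: the size of the weights.}
Let $T\subseteq Y$ be non-empty. Choose $v\in T$ by (G4), and put $P=(S\cup T)\setminus v$. Apply (G4) to the neighbors of $v$ in $T$, and the closedness of $\overline{E_0}$ to its neighbors in $S$. This gives a family $\mathcal W$ of at most two blocks through $v$ such that
\[
e(P\cup v)-e(P)\le u+t+\sum_{W\in\mathcal W}|P\cap W|.
\]
Adding $v$ to $P$ multiplies the factor of each block $W\ni v$ by at most $K^{2t-|P\cap W|}$. This follows from \eqref{eq:gamma} for non-heavy blocks, and from $\lambda_W\le K^{2t}$ for heavy blocks. For non-heavy blocks the multiplier is also at most $1$.

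Use the first bound for the blocks of $\mathcal W$ and for the heavy block through $v$, if there is one. Use the second bound for all other blocks. We obtain
\[
\frac{w_\lambda(P\cup v)}{w_\lambda(P)}\le K^{u+7t}\le B.
\]
By induction on $|T|$, it follows that $\omega(T)\le b^{|T|}$. The same argument for $w$ itself needs only (G4) and \eqref{eq:gamma}, and gives
\begin{equation}\label{eq:wbound}
w(S)\le K^{(u+2t)|S|}\le B^{|S|}.
\end{equation}

\medskip\noindent\emph{Step 4: factorization.}
Define a graph $H$ on $Y$. Two vertices are adjacent in $H$ if they form a light edge, or if they lie in a common non-heavy block $W$ with $|W\cap E|\ge t$.

A vertex $v\in Y$ lies in at most one block $W$ with $|W\cap E|\ge t$. Indeed, $W\cap E$ consists of neighbors of $v$ in $\overline{E_0}$. By closedness, a single block contains all such neighbors, and by (G1) that block is $W$. Hence $H$ has maximum degree at most $M^{7/8}+M^{3/4}\le\Delta$.

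Let $T_1,T_2\subseteq Y$ be disjoint and not joined in $H$, and put $T=T_1\cup T_2$. We must show that
\[
\frac{w_\lambda(S\cup T)\,w_\lambda(S)}{w_\lambda(S\cup T_1)\,w_\lambda(S\cup T_2)}=1.
\]
The factor $K^{e(\cdot)}$ contributes $K$ for each edge between $T_1$ and $T_2$. A heavy block $W$ contributes $K^{-|T_1\cap W||T_2\cap W|}$. No edge between $T_1$ and $T_2$ is light, so each lies in exactly one heavy block. These contributions therefore cancel.

A non-heavy block $W$ contributes $1$ if it misses $T_1$ or $T_2$. Suppose it meets both. Then $|W\cap E|<t$ by the definition of $H$. Moreover, every pair in $(T_1\cap W)\times(T_2\cap W)$ lies in a heavy block. Since each vertex of $Y$ is in at most one heavy block, a single heavy block contains all of $T\cap W$. By (G1), $|T\cap W|<t$. Thus $|(S\cup T)\cap W|<2t$, and all four values of $\gamma_W$ equal $1$.

\medskip\noindent\emph{Step 5: conclusion.}
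Lemma~\ref{lem:polymer} and \eqref{eq:num} now give
\begin{equation}\label{eq:xi}
0<\Xi_{S,\lambda}\le\exp\Big(\delta-\sum_{v\in Y}\omega_{S,\lambda}(v)\Big)\le2.
\end{equation}
The term $S=J$ of \eqref{eq:split} is therefore positive. By \eqref{eq:wbound} and \eqref{eq:num}, the other terms have total absolute value at most
\[
2B^r\big((1+b)^{|E|}-1\big)\le4B^rb|E|\le\delta.
\]
This proves the first assertion.

For the second, take $J=\emptyset$, so that $Z(X)\le\Ex\,\Xi_{\emptyset,\Lambda}+\delta$. We have $\omega_{\emptyset,\lambda}(v)=\lambda_W/k$ if $v$ lies in the heavy block $W$, and $\omega_{\emptyset,\lambda}(v)=1/k$ if it lies in none. For $0\le y\le1$, convexity gives
\[
\Ex e^{-y\Lambda^{\rm hi}}\le\tfrac12+\tfrac12e^{-y}\le1-0.3y\le e^{-0.3y}.
\]
Apply this with $y=|Y\cap W|/k$ for each heavy block. By \eqref{eq:xi} and independence, $\Ex\,\Xi_{\emptyset,\Lambda}\le e^{\delta-0.3|Y|/k}$. Finally, $|Y|/k\ge x-|E|/k\ge x-\delta$.
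\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Arbitrary Patterns of Values)}\label{app:main}

\begin{proof}
\emph{Alternation.} Put $G=(Z+\sigma)/2$. Let $X,J$ be disjoint with $0\le|J|\le r$ and $|X\cup J|\le M$. Then
\[
\nabla_J\sigma(X)=M^{-|J|}\sigma(X)\ge M^{-|J|}/4,\qquad\nabla_JZ(X)\ge-M^{-|J|}/100,
\]
where the second bound is Lemma~\ref{lem:key}. Hence $\nabla_JG(X)\ge0$.

Now let $X$ have any size. Iterating the product rule for differences, and then using Pascal's identity, gives
\[
\nabla_J(G\Psi)(X)=\sum_{I\subseteq J}\nabla_IG(X)\,\nabla_{J\setminus I}\Psi(X\cup I)
=\binom Mr^{-1}\sum_{I\subseteq J}\nabla_IG(X)\binom{M-|X\cup J|}{r-|J\setminus I|}.
\]
Every term is non-negative if $|X\cup J|\le M$, and every term is zero otherwise. Since $G(\emptyset)=\Psi(\emptyset)=1$, the function $f_\cL=1-G\Psi$ is $r$-alternating. It is non-negative by monotonicity, and at most $1$ by the case $J=\emptyset$.

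\emph{Part (a).} Let $A\in\cA$ be the subset chosen from the block $W$. Every $T\subseteq A$ is a clique and meets each other block in fewer than $t$ vertices. So $w(T)=\Ex\Lambda_W^{|T|}$, and
\[
Z(A)=\Ex(1-\Lambda_W/k)^k.
\]
Note that $\Lambda_W\le k$. If $W$ is low, then $1-Z(A)\le\Ex\min(1,\Lambda_W)\le3/\kappa$. Also $1-\sigma(A)\le k/M=1/\kappa$. Moreover, $1-\Psi(A)$ is the probability that a random $r$-subset of an $M$-set meets a given $k$-subset, which is at most $r/\kappa$. Therefore
\[
f_\cL(A)\le(1-G(A))+(1-\Psi(A))\le(r+2)/\kappa.
\]
If $W$ is high, then $Z(A)\le\frac12+\frac1{2e}<0.7$, so $f_\cL(A)\ge(1-Z(A))/2>1/10$.

\emph{Part (b).} Let $x=|X|/k\in[1/\kappa,1]$. Then $\delta\le x/100$, and Lemma~\ref{lem:key} gives
\[
Z(X)\le e^{-0.28x}+0.01x\le1-x/5.
\]
Hence $f_\emptyset(X)\ge(1-Z(X))/2\ge x/10$. Larger sets are covered by monotonicity.

\emph{Part (c).} If $|X|>M$, then $\Psi(X)=0$ and $f_\cL(X)=1$. This includes all sets with $|X|\ge n-k$. If $|X|\le M$, then by \eqref{eq:gamma} the value depends only on the types of blocks containing more than $2t$ vertices of $X$. By (G1), each such block contains a $t$-subset of $X$ that lies in no other block. So there are at most $M^t\le q^{2D}\le n^2$ of them.
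\end{proof}

\section{Proofs of the Results in Section~\ref{sec:app}}\label{app:app}

For the two corollaries, apply Theorem~\ref{thm:main} with $d=C+3$. Then $\kappa\ge\alpha^3$, so $\kappa>10(r+2)\alpha^2$ for large $n$.

\subsection{Proof of Corollary~\ref{cor:learn} (Sketching and Learning)}

\begin{proof}
By part (a), an $\alpha$-accurate value at $A\in\cA$ determines whether $A\in\cL$. Distinct choices of $\cL$ thus need distinct sketches, which requires at least $n^d>n^C$ bits.

For learning, use the uniform distribution on $\cA$ and choose $\cL$ uniformly at random. Answer each sample or query $X$ by revealing $\cL\cap\cA(X)$, which determines the value by part (c). The membership of at most $n^{C+2}\le|\cA|/n$ sets is revealed. Given the transcript, every other set belongs to $\cL$ with probability $1/2$. The expected fraction of $\cA$ on which the output is inaccurate is therefore at least $\frac12(1-1/n)>2/5$. For a successful learner it would be at most $2/5$.
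\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt} (Summarization and Clustering)}

\begin{proof}
Take $Q=\emptyset$, $P=\Omega$ and $\epsilon=(r+2)/\kappa$. Both constraints then read $f(X)\le\epsilon$. Let $f=f_{\{A\}}$ for a uniformly random $A\in\cA$. The set $A$ is feasible, so $\mathrm{OPT}=k$.

Fix the algorithm's random bits and run it on $f_\emptyset$, counting its output $X$ as one more query. By part (c), with probability at least $1-(n^C+1)n^2/n^d\ge1-2/n$, the functions $f$ and $f_\emptyset$ agree on all these queries. In that case the run on $f$ also returns $X$. If $|X|\ge k/\alpha$, part (b) gives
\[
f(X)=f_\emptyset(X)\ge\frac1{10\alpha}>\alpha\epsilon.
\]

For the minimization problems, the same argument gives an output with $f(X)\ge1/10$, while $f(A)\le\epsilon$. By part (c), $I_f(X;\Omega\setminus X)=f(X)$ whenever $|X|=k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query} (Superpolynomially Many Queries)}

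The basic gadget is the parity distribution familiar from \citet{hastad}, flattened near balanced sets as in \citet{fmv}. The tensor product of an alternating function with a coverage function is alternating \citep{bgilms}. We amplify the gadget by a telescoping sum in which each term has at most one factor that is not a coverage function.

\begin{proof}
\emph{One coordinate.} Put $p=r+1$. Let $V=[m]\times\{\pm1\}$, and let $V^+$ be $V$ together with $2m$ dummy symbols. For $z\in\{\pm1\}^m$, put $\chi_z(i,\varepsilon)=\varepsilon z_i$ on $V$, and $\chi_z=0$ on the dummies. Let $R_z=\{v:\chi_z(v)=1\}$. For $Y\subseteq V$, let $x_z(Y)=\frac1{4m}\sum_{v\in Y}\chi_z(v)$.

Let $\mu_0$ be the uniform distribution on $(V^+)^p$. Let $\mu_z$ have density $1-\prod_{i=1}^p(-\chi_z(v_i))$ with respect to $\mu_0$. The probabilities that a tuple from these distributions meets $Y$ are
\[
g_0(Y)=1-\Big(1-\frac{|Y|}{4m}\Big)^p,\qquad g_z(Y)=g_0(Y)+x_z(Y)^p.
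\]
Put $\theta_0=g_0(R_z)=1-(3/4)^p$. Fix $\eta\in(0,1)$, depending only on $r$, such that
\[
\theta_1\triangleq(1-\eta)g_z(R_z)=(1-\eta)(\theta_0+4^{-p})>\theta_0.
\]

Let $\varphi$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $0<\tau\le1$, put $\zeta(x)=x^p\varphi(x/\tau)$. Its derivatives of order at most $r$ are bounded by $C_r\tau$, where $C_r$ depends only on $r$. Define
\[
h_z(Y)=\eta g_0(Y)-(1-\eta)\zeta(x_z(Y)).
\]
Let $J\subseteq V\setminus Y$ have size $j$ with $1\le j\le r$. Then $-\nabla_Jg_0(Y)$ is the probability that a uniform tuple contains $J$ and avoids $Y$. This is at least $2^{-p}(4m)^{-j}$, since the tuple may list $J$ and then use only dummies. On the other hand, $|\nabla_J(\zeta\circ x_z)(Y)|\le C_r\tau(4m)^{-j}$. Fix $\tau\le\eta2^{-p}/C_r$. Then $h_z$ is $r$-alternating, and
\begin{equation}\label{eq:one}
h_z(Y)=g_0(Y)-(1-\eta)g_z(Y)\qquad\text{whenever }|x_z(Y)|\le\tau.
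\end{equation}

\emph{The product.} Take the ground set $V^s$. Draw independent tuples $S_1,\dots,S_s$, the first $i$ from $\mu_z$ and the rest from $\mu_0$, and regard them as sets. Let $F_i(X)$ be the probability that $S_1\times\dots\times S_s$ meets $X$. Each $F_i$ is a coverage function, and $F_0$ does not depend on $z$.

Given the tuples other than $S_i$, define the \emph{section}
\[
X^{(i)}=\{y_i:\ y\in X,\ y_j\in S_j\text{ for all }j\ne i\}.
\]
Let $\Ex_i$ average over $S_j\sim\mu_z$ for $j<i$ and $S_j\sim\mu_0$ for $j>i$. Then $F_{i-1}(X)=\Ex_ig_0(X^{(i)})$ and $F_i(X)=\Ex_ig_z(X^{(i)})$. Define
\[
f_z(X)=(1-\eta)^sF_s(X)+\sum_{i=1}^s(1-\eta)^{i-1}\,\Ex_ih_z(X^{(i)}).
\]

For fixed tuples, $X^{(i)}$ is the image of $X$ under a partial map $\pi$. The difference $\nabla_J(h_z\circ\pi)(X)$ is zero if some element of $J$ has no image or has its image in $\pi(X)$. Otherwise it equals $\nabla_{\pi(J)}h_z(\pi(X))$. Hence $f_z$ is $r$-alternating. Since $h_z\ge0$,
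\begin{equation}\label{eq:gap}
f_z(R_z^s)\ge\theta_1^s,\qquad F_0(R_z^s)=\theta_0^s.
\end{equation}
If every section $Y$ of $X$ has $|x_z(Y)|\le\tau$, then \eqref{eq:one} makes the sum telescope, and $f_z(X)=F_0(X)$.

\emph{Indistinguishability.} Let $m=\lceil C'_r\ell\rceil$ for a large constant $C'_r$, and let $s=\lfloor\log n/\log(2m)\rfloor$. Pad the ground set to size $n$ with elements that affect no value. A fixed set $X$ has at most $s(4m)^{ps}\le n^{2p+1}$ sections. For uniformly random $z$, Hoeffding's inequality and $\ell\ge\log_2n$ give
\[
\Pr[f_z(X)\ne F_0(X)]\le2n^{2p+1}e^{-8\tau^2m}\le2^{-\ell}/10.
\]
Run the algorithm on $F_0$ and on $f_z$ with the same random bits. The two runs coincide with probability at least $9/10$, and each fails with probability at most $1/3$. So with positive probability a single output is a $\beta$-approximation of both functions. By \eqref{eq:gap}, $\beta\ge(\theta_1/\theta_0)^s$. For large $n$ we have $s\ge\log n/(4\log\ell)$, which proves the theorem.
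\end{proof}

\end{document}
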